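# Minimax Rates for Structure-Preserving Embedding of Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a multi-layer network and its communities can be recovered when the members of a community are similar but not identical. We work in the tensor-based latent space model (TLSM), whose existing theory gives upper bounds only and detects communities only under vanishing within-community dispersion. We determine the minimax rate of network estimation for every CP-rank, number of layers, number of communities and level of dispersion. For community detection, we replace the known polynomial error bound by the sum of a Chernoff exponential term and a term linear in the dispersion, under weaker conditions on the signal and the dispersion. Lower bounds show that the exponent is sharp and that the dispersion term has the optimal order.

## 1 Introduction

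Multi-layer networks record several kinds of ties among one set of entities, and a basic task is to find the communities that the layers share. Block models treat the members of a community as interchangeable. The TLSM of [1] is more flexible: every vertex has its own $R$-dimensional embedding, and the communities are the $K$-means clusters of these embeddings. The optimal $K$-means cost $J$ measures the heterogeneity within communities.

For $n$ vertices, $M$ layers and sparsity factor $s$, Theorem 1 of [1] bounds the mean squared estimation error by $O(\epsilon_n/s)$, where $n^2M\epsilon_n\gtrsim(n+M)R\log(1/\epsilon_n)$. This bound gains nothing from the communities. Theorem 2 of [1] converts it into a bound $u_n$ on the misclustering proportion. The bound $u_n$ is inversely proportional to the signal strength, and it requires $J\lesssim(\epsilon_n/s)^2/\log(1/s)$.

We make three contributions. First, we find the minimax rate of network estimation as a function of all the parameters, including $J$. A single estimator attains it without knowing $K$, $R$ or $J$. Second, we bound the misclustering proportion by an exponential term plus the fraction of vertices lying far from their centers. This permits exact recovery with dispersion of constant order, and under the hypotheses of [1] it improves $u_n$ to $O(u_n^2)$. Third, we prove that neither term can be improved in the minimax sense.

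Related work and notation complete this section. Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

### 1.1 Related work

Minimax estimation rates are known for single-layer block models [7, 12]. Low-rank tensors are studied in [18, 20], and norm-constrained binary tensors in [10]. The closest recent result is due to Zhou and Zhu [24]. They obtain the minimax rate, with no logarithmic factor, for a cubical Bernoulli tensor whose mean has a known CP-rank bound $R\le n$. Their constraint is on the mean rather than on a latent tensor, and it involves no clustering of the factors. These results do not describe approximately clustered embeddings, for which two further terms enter the rate.

For community detection in multi-layer block models, consistency is established in [13, 14, 24]. Sharp exponents and recovery thresholds for block models appear in [2, 8, 22], with multi-layer versions in [5, 15]. The form of our exponential term is thus the familiar one. What we add is its validity under heterogeneous embeddings, and the optimal price of that heterogeneity. The nearest work in this respect is [9], which treats one layer and two balanced assortative communities with Gaussian latent positions. We allow deterministic embeddings, many unbalanced communities, and layers of either sign.

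Several ideas are borrowed. The selection rule follows [3, 4], and the entropy penalty on partitions is related to the classification likelihood of [6]. The leave-one-out and consensus steps come from [8], and rank reduction by sampling is Maurey's [16]. Lemma 2 combines Warren's theorem [21] with separation by random hyperplanes [11]. It is a tool for which we claim no priority; see [23] for covering numbers of polynomial images.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathrm{Ham}$ for the Hamming distance. For a tensor $\Theta$, $\Theta_i$ is the slice with first index $i$, $\times_1$ and $\times_2$ are mode products, and $\mathrm{sym}$ averages over the exchange of the first two indices. For matrices with columns $u_r,v_r,w_r$, put $[\![U,V,W]\!]=\sum_r u_r\circ v_r\circ w_r$.

A set is $\epsilon$-separated if its pairwise distances are at least $\epsilon$. An $\epsilon$-net is a maximal $\epsilon$-separated subset. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on the parameter $\xi$ below.

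## 2 Structure-preserving embedding

### 2.1 Tensor-based latent space model

Fix $\xi\in(1/2,1)$, and put $\rho=\sqrt{\log\{\xi/(1-\xi)\}}$ and $\sigma(x)=1/(1+e^{-x})$. Let $2\le K\le n$, $M,R\ge1$, $0<s\le1$ and $1\le b\le\sqrt M$. The adjacency tensor $\mathcal A$ has entries
$$a_{ijm}=a_{jim}\overset{ind.}{\sim}\mathrm{Bernoulli}\big(s\sigma(\theta_{ijm})\big)\quad(i\le j,\ m\in[M]),\qquad \Theta=[\![\alpha,\alpha,\beta]\!].$$
The parameter space $\Omega$ consists of the pairs $\alpha\in\mathbb R^{n\times R}$, $\beta\in\mathbb R^{M\times R}$ with
$$\|\alpha_{i\cdot}\|\le\rho,\qquad\|\beta_{\cdot r}\|=b,\qquad|\beta_{mr}|\le1 .$$
The case $b=1$ is exactly the model of [1]. Larger values of $b$ let the total signal grow with $M$. As in the theory of [1], $s$ and $\xi$ are known.

The dispersion is
$$J(\alpha)=\min_{Z,\mathbf C}\ n^{-1}\|\alpha-Z\mathbf C\|^2,$$
where $Z$ ranges over $n\times K$ membership matrices and $\mathbf C$ over $\mathbb R^{K\times R}$. For $0\le\tau\le\rho$, let $\Omega(\tau)$ be the part of $\Omega$ where $J(\alpha)\le\tau^2$. Thus $\Omega(0)$ consists of block models and $\Omega(\rho)=\Omega$. We put
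$$N=n^2sb^2$$
and assume throughout that $N\ge1$.

Every $\Theta$ in the model lies in the set $\mathcal Q$ of tensors that are symmetric in the first two indices and have entries in $[-\rho^2,\rho^2]$. For $\Theta\in\mathcal Q$, let $f_\Theta$ be the probability mass function of $\mathcal A$. For any array $x$, let $g_x$ be that of independent $\mathrm{Bernoulli}(s\sigma(x_e))$ variables, one for each entry. True parameters carry a star.

### 2.2 Regularized likelihood

Given finitely many candidates $\Theta^v\in\mathcal Q$ with weights $\pi_v>0$, select
$$\hat v\in\arg\min_v\ \{-\log f_{\Theta^v}(\mathcal A)-2\log\pi_v\}.\tag{1}$$
Ties are always broken by a fixed rule. We use two families of candidates.

**Network estimation.** A *model* is specified by an integer $k\ge1$, an $n\times k$ membership matrix $Z$, and three sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of tensors of sizes $k\times k\times M$, $k\times n\times M$ and $n\times n\times M$. A set of size $d_1\times d_2\times d_3$ is one of the following:

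- the whole space, at cost $d_1d_2d_3$;
- the tensors of CP-rank at most $q$, for some $q\ge0$, at cost $q(d_1+d_2+d_3)$.

The model consists of the tensors
$$\mathrm{sym}(T_1\times_1Z\times_2Z+T_2\times_1Z+T_3),\qquad T_l\in\mathcal T_l,$$
and its cost is $n\log k$ plus the three costs.

For $D\in[n^2M]$, let $S_D$ be the union of all models of cost at most $D$, and put $r_D=\sqrt{D/s}$. Let $\mathcal N_D$ be a $3r_D$-net of $\{\Theta\in\mathcal Q:\mathrm{dist}(\Theta,S_D)<r_D\}$. Give its points the weight $e^{-C_1D}$, with $C_1=C_1(\xi)$ fixed in Appendix B. Rule (1), applied to all these nets together, defines $\widehat\Theta$.

**Initial partition.** Put
$$D_0=\min\{(K+M)R,\ K^2M\}+K\log(en/K).$$
Let $\psi$ be a partition of $[n]$ into at most $K$ classes, with membership matrix $Z$. Let $S_\psi$ be the set of tensors in $\mathcal Q$ of the form $[\![Z\mathbf C,Z\mathbf C,\beta]\!]$, with arbitrary $\mathbf C\in\mathbb R^{K\times R}$ and $\beta\in\mathbb R^{M\times R}$. Take a $\sqrt{D_0/s}$-net $\mathcal N_\psi$ of $S_\psi$, and give its points the weight
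$$\pi(\psi)=\prod_{\text{classes }G\text{ of }\psi}(|G|/n)^{|G|}.$$
Rule (1) then returns a pair $(\tilde\psi,\widetilde\Theta)$. The weight discourages splitting a large community, and no knowledge of the community sizes or of their separation is needed.

### 2.3 Leave-one-out refinement algorithm

The final labels $\hat\psi$ are obtained in three steps.

*Step 1.* Compute $\tilde\psi$ from the whole network.

*Step 2.* For each $i$, delete vertex $i$ and compute $(\tilde\psi^{(i)},\widetilde\Theta^{(i)})$ from the remaining network, with the same $D_0$. Let $\tilde\mu^{(i)}_l$ be the slice of $\widetilde\Theta^{(i)}$ shared by class $l$. Choose the class $l_i$ that maximizes $g_{\tilde\mu_l^{(i)}}\big((a_{ijm})_{j\ne i,\,m\in[M]}\big)$.

*Step 3.* Let $\hat\psi_i$ be the most frequent $\tilde\psi$-label in class $l_i$ of $\tilde\psi^{(i)}$.

## 3 Asymptotic theory

The propositions and theorems below hold at finite sample size, so every parameter except $\xi$ may vary with $n$.

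### 3.1 Optimality in estimating $\Theta^*$

Both estimators are analyzed through one exponential inequality.

**Proposition 1.** *There are constants $c_0,C_0>0$ with the following property. Let $\Theta^*\in\mathcal Q$ and $d_v=s\|\Theta^v-\Theta^*\|^2$. For every fixed candidate $v_0$, rule (1) satisfies*
$$E\,e^{c_0d_{\hat v}/2}\le\Big\{e^{C_0d_{v_0}}\sum_v\frac{\pi_v}{\pi_{v_0}}e^{-c_0d_v}\Big\}^{1/2}.$$

Define $\Psi(x,d,D)=\min\{x,\ \sqrt{xd},\ Rd,\ D\}$ and
$$\begin{aligned}\mathcal D(\tau)={}&\Psi(N,\,n,\,n\log K)+\Psi(N,\,K+M,\,K^2M)\\&+\Psi(N\tau^2,\,n+M,\,KnM)+\Psi(N\tau^4,\,n+M,\,n^2M).\end{aligned}\tag{2}$$

**Theorem 1.** *For every $\tau\in[0,\rho]$,*
$$\inf_{\check\Theta}\ \sup_{\Omega(\tau)}\ \frac{E\|\check\Theta-\Theta^*\|^2}{n^2M}\ \asymp\ \frac{\mathcal D(\tau)}{n^2Ms},$$
*where the infimum is over all estimators. The estimator $\widehat\Theta$, which does not use $K,R,\tau$ or $b$, attains this rate. More precisely, on $\Omega(\tau)$,*
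$$E\exp\{cs\|\widehat\Theta-\Theta^*\|^2\}\le e^{C\mathcal D(\tau)}.$$

The four terms of (2) account for the labels, the interactions among centers, those between centers and individual deviations, and those among the deviations.

On the scale of $\mathcal D$, the bound of [1] is at least of order $(n+M)R\log(1/\epsilon_n)$, whereas $\mathcal D(\tau)\le4(n+M)R$ always. The gain can be polynomial. For $M=n$, $K=2$, $b=1$, $s=n^{-1/2}$ and $R\asymp n^{2/5}$, the best bound from [1] has order $n^{7/5}\log n$, while $\mathcal D(\tau)\asymp n+\tau n^{5/4}$. Theorem 1 needs no identifiability or conditioning of the factors, and it allows $R>n$.

### 3.2 Optimality in community detection

Following [1], the true labeling $\psi^*:[n]\to[K]$ is an optimal $K$-means labeling of the rows of $\alpha^*$. Let $Z^*$ be its membership matrix and $\mathbf C^*$ the matrix of community means. The community sizes $n_k$ are positive, with extremes $n_{\min}$ and $n_{\max}$. The loss $\mathrm{err}(\psi^*,\psi)$ is the fraction of disagreeing labels, minimized over permutations of $[K]$.

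Put $\mathcal B^*=[\![\mathbf C^*,\mathbf C^*,\beta^*]\!]$ and $\bar\Theta=\mathcal B^*\times_1Z^*\times_2Z^*\in\mathcal Q$. All vertices of community $k$ have the same slice $\mu_k\in\mathbb R^{n\times M}$ in $\bar\Theta$. Separation is measured by the Chernoff information
$$I_{kl}=-\log\min_{0\le t\le1}\sum_a g_{\mu_k}(a)^{1-t}g_{\mu_l}(a)^t,\qquad I=\min_{k\ne l}I_{kl}.$$
Heterogeneity is measured by $H_i=s\|\Theta^*_i-\bar\Theta_i\|^2$ and $H=\sum_iH_i$. With $\Delta_{kl}=\|\mu_k-\mu_l\|$ and $\Delta=\min_{k\ne l}\Delta_{kl}$, Lemma 1 gives
$$\begin{gathered}I_{kl}\asymp s\Delta_{kl}^2,\qquad H\le4\rho^2NJ(\alpha^*),\\ H_i\le\frac{2\rho^2N}{n}\big\{\|\alpha^*_{i\cdot}-\mathbf C^*_{\psi^*_i\cdot}\|^2+J(\alpha^*)\big\}.\end{gathered}\tag{3}$$

The initial partition can be controlled without further assumptions.

**Proposition 2.** *Suppose $I>0$, and put $\mathcal E=H+D_0+nKe^{-cI}$ for a sufficiently small $c$. Then*
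$$E\exp\{cs\|\widetilde\Theta-\bar\Theta\|^2\}\le e^{C\mathcal E},\qquad E\,\mathrm{err}(\psi^*,\tilde\psi)\le C\,\frac{n_{\max}}{n_{\min}}\,\frac{\mathcal E}{nI}.$$

For the refined labels we use three assumptions, each involving a large constant $L$.

**Assumption A.** $I\ge L\{\log(en/n_{\min})+D_0/n_{\min}\}$.

**Assumption B.** $H\le n_{\min}I/L$.

**Assumption C.** $n_{\min}\ge L$.

**Theorem 2.** *For each $\eta\in(0,1)$ there is $L=L(\xi,\eta)$ such that Assumptions A, B and C imply*
$$\begin{aligned}E\,\mathrm{err}(\psi^*,\hat\psi)&\le e^{-(1-\eta)I}+\frac1n\,\#\{i:H_i>I/L\}\\&\le e^{-(1-\eta)I}+\frac1n\Big\lfloor\frac{4\rho^2LNJ(\alpha^*)}{I}\Big\rfloor.\end{aligned}$$
*If Assumption C is weakened to $n_{\min}\ge2$, the same bounds hold with $e^{-I/L}$ as the first term.*

In particular, under Assumptions A–C, recovery is exact with probability tending to one whenever $\max_iH_i\le I/L$ and $(1-\eta)I-\log n\to\infty$.

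To compare with Theorem 2 of [1], let $\gamma_n>0$ satisfy $\|\mathcal B^*_k-\mathcal B^*_l\|^2\ge KM\gamma_n^2$ for all $k\ne l$. That theorem gives an error of order $u_n=n\epsilon_n/(n_{\min}K\gamma_n^2s)$. Its hypotheses imply
$$\begin{gathered}b=1,\qquad n^2M\epsilon_n\gtrsim(n+M)R\log(1/\epsilon_n),\\ u_n\lesssim\frac{n_{\min}}n,\qquad J(\alpha^*)\lesssim\frac{\epsilon_n^2}{s^2\log(1/s)}.\end{gathered}\tag{4}$$

**Corollary 1.** *Suppose (4) holds, $u_n\to0$, $s\le1/2$ and $n_{\min}\ge2$. Then Assumptions A and B hold for large $n$, and*
$$E\,\mathrm{err}(\psi^*,\hat\psi)\le\epsilon_n^{\,cR/u_n}+Cu_n^2/M^2=O(u_n^2),$$
*with constants that also depend on those in (4).*

Theorem 2 reaches well beyond (4). Take communities of comparable sizes and bounded $R$. If $M\le n/K$ and $K^2\log n\le n$, Assumption A asks only that $I$ exceed a multiple of $\log K$, while (4) forces $I\gtrsim K\log(1/\epsilon_n)$. If instead $K$ is bounded, $b=\sqrt M$ and $\gamma_n\asymp1$, it suffices that $sn\min\{n,M\}$ exceed a large constant and that $J(\alpha^*)$ lie below a small one. The expected error is then at most $e^{-cnMs}+CJ(\alpha^*)$, with constants depending on these fixed quantities.

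We finally show that both terms are necessary. Let $\Omega(\tau,I_0)$ consist of the parameters in $\Omega(\tau)$ that have a unique optimal $K$-means partition, community sizes in $[n/(2K),2n/K]$, and $I\ge I_0$.

**Theorem 3.** *For each $\eta\in(0,1)$ there is $L=L(\xi,\eta)$ with the following property. Suppose $n\ge LK$ and*
$$L(\log K+KD_0/n)\le I_0\le N/(LnK^2).$$
*For any $\tau\in[0,\rho]$, put $h=\min\{n,\,N\tau^2/I_0\}$. Then*
$$\frac12e^{-(1+\eta)I_0}+\frac{\lfloor h/L\rfloor}{4n}\ \le\ \inf_{\check\psi}\sup_{\Omega(\tau,I_0)}E\,\mathrm{err}(\psi^*,\check\psi)\ \le\ e^{-(1-\eta)I_0}+\frac{\lfloor Lh\rfloor}{n}.$$

Every parameter in $\Omega$ has $I\lesssim N/n$. For bounded $K$, the upper limit on $I_0$ therefore loses only a constant factor of the possible range.

## 4 Conclusions

We have determined how within-community heterogeneity affects both network estimation and community detection in the TLSM. It adds two terms to the minimax estimation rate, and a term linear in the dispersion to the minimax misclustering rate.

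The results are statistical. Our estimators search finite sets of exponential size and differ from the penalized estimator of [1]. The low-degree evidence in [14] suggests that polynomial time cannot cover the whole range when $M$ is large. We do not claim that the term $D_0/n_{\min}$ in Assumption A is necessary.

## References

[1] Anonymous. Structure-preserving embedding of multi-layer networks. Manuscript.

[2] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[3] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.

[4] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

[5] S. Chen, S. Liu and Z. Ma. Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.*, 50, 2022.

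[6] J.-J. Daudin, F. Picard and S. Robin. A mixture model for random graphs. *Stat. Comput.*, 18, 2008.

[7] C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 43, 2015.

[8] C. Gao, Z. Ma, A. Y. Zhang and H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 18, 2017.

[9] F. Gao, Z. Ma and H. Yuan. Community detection in sparse latent space models. arXiv:2008.01375.

[10] N. Ghadermarzy, Y. Plan and Ö. Yilmaz. Learning tensors from partial binary measurements. *IEEE Trans. Signal Process.*, 67, 2019.

[11] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42, 1995.

[12] O. Klopp, A. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 45, 2017.

[13] J. Lei, K. Chen and B. Lynch. Consistent community detection in multi-layer network data. *Biometrika*, 107, 2020.

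[14] J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

[15] S. Paul and Y. Chen. Consistent community detection in multi-relational data through restricted multi-layer stochastic blockmodel. *Electron. J. Stat.*, 10, 2016.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Inform. Control*, 10, 1967.

[18] T. Suzuki. Convergence rate of Bayesian tensor estimator and its minimax optimality. *ICML*, 2015.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] M. Wang and L. Li. Learning from binary multiway data: probabilistic tensor decomposition and its statistical optimality. *JMLR*, 21, 2020.

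[21] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[22] A. Y. Zhang and H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 44, 2016.

[23] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[24] Z. Zhou and Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.

## Appendix A. Necessary lemmas

We use two published results.

*Warren's theorem* [21]. If $q\ge d$, then $q$ real polynomials of degree at most 3 in $d$ variables realize at most $(12eq/d)^d$ sign vectors in $\{\pm1\}^q$.

*Assouad's lemma* [19, Chapter 2]. For laws $f_\omega$ indexed by $\omega\in\{\pm1\}^d$ and any estimator $\hat\omega$,
$$\max_\omega E_\omega\mathrm{Ham}(\hat\omega,\omega)\ge\frac d2\min_{\mathrm{Ham}(\omega,\omega')=1}\sum\min(f_\omega,f_{\omega'}).$$
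Moreover, $\sum\min(f,f')\ge\frac12e^{-KL(f\|f')}$. We apply the lemma after projecting an arbitrary estimator onto the finite family, which at most doubles its distance from the truth.

**Lemma 1.** *For arrays $x,y$ with entries in $[-\rho^2,\rho^2]$,*
$$\sum\sqrt{g_xg_y}\le e^{-cs\|x-y\|^2},\qquad KL(g_x\|g_y)\le\log\sum\frac{g_x^2}{g_y}\le Cs\|x-y\|^2.$$
*The same bounds hold for $f_x,f_y$ with $x,y\in\mathcal Q$. Furthermore, (3) holds.*

*Proof.* For one entry, the success probabilities $p,p'$ lie in $[(1-\xi)s,\xi s]$, and $|p-p'|\asymp s|x-y|$. The affinity is at most $1-(\sqrt p-\sqrt{p'})^2/2$. The second sum equals $1+(p-p')^2/\{p'(1-p')\}$. Multiply over the entries, and use Jensen's inequality for $KL$. For tensors in $\mathcal Q$, the entries with $i\le j$ carry at least half of the squared distance.

Taking $t=1/2$ gives $I_{kl}\gtrsim s\Delta_{kl}^2$. Jensen's inequality gives $I_{kl}\le KL(g_{\mu_k}\|g_{\mu_l})\lesssim s\Delta_{kl}^2$.

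Let $e_i=\alpha^*_{i\cdot}-\mathbf C^*_{\psi_i^*\cdot}$. The rows of $\mathbf C^*$ have norm at most $\rho$, so
$$\|\Theta^*_{ij\cdot}-\bar\Theta_{ij\cdot}\|\le b\sum_r|\alpha^*_{ir}\alpha^*_{jr}-\mathbf C^*_{\psi^*_ir}\mathbf C^*_{\psi^*_jr}|\le b\rho(\|e_i\|+\|e_j\|).$$
Square this, sum over $j$, and then sum over $i$. ∎

**Lemma 2.** *Let $X$ be a $\sqrt{D/s}$-separated subset of the image of $\mathbb R^d$ under a polynomial map of degree at most 3, where $1\le d\le D$. For every $a>0$ and every point $y$,*
$$\sum_{x\in X}e^{-as\|x-y\|^2}\le e^{C(a)D}.$$

*Proof.* Suppose $P$ points of $X$ lie within $t\sqrt{D/s}$ of $y$, where $t\ge1$. We claim that $P\le(460t)^{2d}$. We may assume $u=d^{-1}\log P>1$.

Translate and rescale so that the points lie in the unit ball and are $1/t$-separated. Lift each point $x$ to $\tilde x=(x,1)$. Then $\|\tilde x\|^2\le2$ and
$$\|\tilde x\|^2\|\tilde x'\|^2-\langle\tilde x,\tilde x'\rangle^2\ge\|x-x'\|^2.$$
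Two lifted points therefore make an angle of at least $1/(2t)$. A uniformly random hyperplane through the origin separates them with probability at least $1/(2\pi t)$.

By a union bound over pairs, some $q=\lceil4\pi t\log P\rceil$ hyperplanes give the $P$ points distinct sign vectors with no zero entry. Here $d\le q\le14tdu$. Composing the linear forms with the polynomial map and applying Warren's theorem gives $e^u\le168e\,tu$. Since $u\le e^{u/2}$, we get $e^{u/2}\le460t$, which is the claim.

Splitting $X$ into shells of width $\sqrt{D/s}$ bounds the sum by
$$\sum_{t=1}^\infty\big\{(460t)^2e^{-a(t-1)^2}\big\}^D\le\Big\{\sum_{t=1}^\infty(460t)^2e^{-a(t-1)^2}\Big\}^D.\qquad∎$$

**Lemma 3.** *For scalars $z,x,y\in[-\rho^2,\rho^2]$ and $t\in[0,1]$, put*
$$\phi_t(z,x,y)=\log\sum_{a\in\{0,1\}}g_z(a)\{g_y(a)/g_x(a)\}^t.$$
*If $(z',x',y')$ lies in the same cube, at distance $r$ from $(x,x,y)$, then*
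$$|\phi_t(z',x',y')-\phi_t(x,x,y)|\le Cs(|x-y|\,r+r^2).$$

*Proof.* The sum equals
$$s\sigma(z)\Big\{\frac{\sigma(y)}{\sigma(x)}\Big\}^t+\{1-s\sigma(z)\}\Big\{\frac{1-s\sigma(y)}{1-s\sigma(x)}\Big\}^t.$$
This is smooth and positive in $(s,t,z,x,y)$ on $[0,1]^2\times[-\rho^2,\rho^2]^3$, and it equals 1 at $s=0$. Hence the Hessian of $\phi_t$ in $(z,x,y)$ has norm at most $Cs$.

The gradient vanishes where $z=x=y$, because $\phi_t(z,x,x)\equiv0$ and the score has mean zero. So the gradient at $(x,x,y)$ has norm at most $Cs|x-y|$. Taylor's theorem finishes the proof. ∎

## Appendix B. Proofs for Section 3.1

### Proof of Proposition 1

Write $f_v=f_{\Theta^v}$ and $f_*=f_{\Theta^*}$. By Lemma 1, choose $c_0,C_0$ so that $E\sqrt{f_v/f_*}\le e^{-2c_0d_v}$ and $E(f_*/f_v)\le e^{2C_0d_v}$.

Rule (1) maximizes $\pi_v\sqrt{f_v}$. Hence $e^{c_0d_{\hat v}}\le XY$, where
$$X=\sum_v\frac{\pi_v}{\pi_{v_0}}e^{c_0d_v}\sqrt{f_v/f_*},\qquad Y=\sqrt{f_*/f_{v_0}}.$$
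We have $EX\le\sum_v(\pi_v/\pi_{v_0})e^{-c_0d_v}$ and $EY\le e^{C_0d_{v_0}}$. Now use $E\sqrt{XY}\le\sqrt{EX\,EY}$. ∎

### Proof of Theorem 1: upper bound

Denote the four terms of (2) by $\Psi_1,\dots,\Psi_4$, and write $\mathcal D=\mathcal D(\tau)$. Since $N\ge1$, we have $\mathcal D\ge1$.

*Step 1: an oracle inequality.* A model of cost at most $D$ has $k^n\le e^D$, and at most $D+2$ choices for each $\mathcal T_l$. So there are at most $e^{2D}(D+2)^3\le e^{6D}$ such models. Each is an image of $\mathbb R^D$ under a polynomial map of degree at most 3.

Attach to each $\Theta\in\mathcal N_D$ a point $x\in S_D$ within distance $r_D$. These points are $r_D$-separated, and $s\|\Theta-\Theta^*\|^2\ge\frac s2\|x-\Theta^*\|^2-D$. Lemma 2, applied to each model, gives
$$\sum_{\Theta\in\mathcal N_D}e^{-c_0s\|\Theta-\Theta^*\|^2}\le e^{C'D}.$$
Set $C_1=C'+1$, so that $\sum_v\pi_ve^{-c_0d_v}\le1$.

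If $s\,\mathrm{dist}^2(\Theta^*,S_D)<D$, then $\mathcal N_D$ contains a candidate with $d_{v_0}\le9D$. Proposition 1 then gives $E\exp\{cs\|\widehat\Theta-\Theta^*\|^2\}\le e^{CD}$. The choice $D=n^2M$ is always admissible. It therefore suffices to find a model $S$ with
$$\mathrm{cost}(S)+s\,\mathrm{dist}^2(\Theta^*,S)\lesssim\mathcal D.\tag{5}$$

*Step 2: rank reduction.* Let $T$ be a sum of $R$ rank-one tensors whose norms add to $\nu$. Sample $q$ terms independently, with probabilities proportional to their norms. Rescale each to norm $\nu$ and average. The result has mean $T$ and expected squared error at most $\nu^2/q$. So some linear combination of at most $q$ of the terms achieves this error.

Suppose each retained term costs $d$, and the whole space costs $D$. There are four options:

- retain no term, with error at most $\nu^2$;
- retain all $R$ terms;
- use the whole space;
- if $s\nu^2\ge d$, retain $q=\lceil\nu\sqrt{s/d}\,\rceil$ terms.

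The best option satisfies
$$\text{cost}+s\cdot\text{squared error}\le3\Psi(s\nu^2,d,D).\tag{6}$$

*Step 3: two models.* Write $\alpha^*=Z\mathbf C+\mathbf E$, using an optimal $K$-means solution. Then $\|Z\mathbf C\|^2\le n\rho^2$, $\|\mathbf E\|^2\le n\tau^2$, and
$$\Theta^*=\mathrm{sym}\big([\![Z\mathbf C,Z\mathbf C,\beta^*]\!]+2[\![Z\mathbf C,\mathbf E,\beta^*]\!]+[\![\mathbf E,\mathbf E,\beta^*]\!]\big).$$
By Cauchy–Schwarz, the three summands have $\nu$ at most $nb\rho^2$, $2nb\rho\tau$ and $nb\tau^2$. Linear combinations of their rank-one terms keep the factors $Z$, and $\mathrm{sym}$ is a contraction. So (6) gives a model with $k=K$ for which the left side of (5) is
$$\lesssim n\log K+\Psi_2+\Psi_3+\Psi_4.$$
This proves (5) if $n\log K\le\mathcal D$.

Suppose instead that $n\log K>\mathcal D$. Take $k=1$ and $\mathcal T_1=\mathcal T_2=\{0\}$, and apply (6) to $\Theta^*$ itself. The left side of (5) is then $\lesssim\Psi(N,n+M,\infty)$. Since $\mathcal D<n\log K$, we have $\Psi_1=\Psi(N,n,\infty)$, which settles the case $M\le n$. If $M>n$, then $\Psi_2<n\log K\le K^2M$, so $\Psi_2=\Psi(N,K+M,\infty)$, which settles that case too. ∎

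### Proof of Theorem 1: lower bound

Let $\mathcal R=\inf\sup sE\|\check\Theta-\Theta^*\|^2$. Suppose $\Omega(\tau)$ contains a family indexed by $\{\pm1\}^p$ with
$$s\|\Theta^\omega-\Theta^{\omega'}\|^2\asymp\kappa\,\mathrm{Ham}(\omega,\omega'),\qquad\kappa\le1.$$
Then Lemma 1 and Assouad's lemma give $\mathcal R\gtrsim p\kappa$.

Split $[n]$ into sets $U,V$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. In each construction, unused columns of $\alpha$ are zero and unused columns of $\beta$ have all entries $b/\sqrt M$.

*Step 1: rank one.* Let $0<z\le\rho$ and consider two families, both with $J=0$.

- Take $\alpha_{i1}=z$ and $\beta_{m1}=\omega_mb/\sqrt M$. This gives $p=M$ and $\kappa=Nz^4/M$.
- Take $\beta_{m1}=b/\sqrt M$, with $\alpha_{i1}=z$ on $U$ and $\alpha_{i1}=z\omega_i$ on $V$. At Hamming distance $j\le|V|$, the scaled squared distance is $8sb^2z^4j(n-j)$. This gives $p=|V|$ and $\kappa=Nz^4/n$.

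Choosing $z$ as large as possible subject to $\kappa\le1$ yields $\mathcal R\gtrsim\min\{N,n+M\}$. This proves the theorem if $R=1$, and it gives $\mathcal R\gtrsim\Psi_1$ if $K\le3$. Assume from now on that $R\ge2$.

*Step 2: a general family.* Divide $U$, $V$ and $[M]$ into $d_1$, $d_2$ and $d_3$ nonempty cells of nearly equal sizes. Call one mode *free*, with $d$ cells. Suppose the other two cell counts are powers of two. Fix $q\le\min\{R/2,\ d_1d_2d_3/d\}$.

For $r\in[q]$, choose sign vectors $u_r,v_r,w_r$ of lengths $d_1,d_2,d_3$. In the two non-free modes, use $q$ distinct pairs of columns of Hadamard matrices, so that their outer products are orthogonal. In the free mode, use the columns of an arbitrary $\omega\in\{\pm1\}^{d\times q}$. Extend all vectors to be constant on cells.

For each $r$, give $\alpha$ the two columns $(z_1u_r,z_2v_r)$ and $(z_1u_r,-z_2v_r)$, written on $(U,V)$. Give $\beta$ the corresponding columns $bw_r/\sqrt M$ and $-bw_r/\sqrt M$. Then $\Theta^\omega$ vanishes on $U\times U$ and $V\times V$. On $U\times V$ it equals $2z_1z_2bM^{-1/2}\sum_ru_r\circ v_r\circ w_r$.

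Cell sizes are within a factor of two of their averages. Orthogonality therefore gives
$$s\|\Theta^\omega-\Theta^{\omega'}\|^2\asymp\frac{Nz_1^2z_2^2}{d}\,\mathrm{Ham}(\omega,\omega').$$

The rows of $\alpha$ have norm $\sqrt{2q}\,z_1$ on $U$ and $\sqrt{2q}\,z_2$ on $V$. Require these norms to be at most $t_1$ and $t_2$, and put $x=Nt_1^2t_2^2$. We may choose $Nz_1^2z_2^2=\min\{x/(4q^2),d\}$. If the family lies in $\Omega(\tau)$, this gives $\mathcal R\gtrsim\min\{x/q,\ dq\}$.

Suppose every $q\le Q$ is allowed. Take $q=1$ if $x<d$, and $q=\min\{Q,\lfloor\sqrt{x/d}\rfloor\}$ otherwise. Then
$$\mathcal R\gtrsim\min\{x,\ \sqrt{xd},\ dQ\}.\tag{7}$$

*Step 3: four choices.* Let $K',n',M'$ be the largest powers of two not exceeding $K/2$, $n/2$ and $M$. Use the following settings.

| Term | $(d_1,d_2,d_3)$ | Free mode | $(t_1,t_2)$ | Why $J\le\tau^2$ |
|---|---|---|---|---|
| $\Psi_1$, $K\ge4$ | $(K',n',1)$ | second | $(\rho,\rho)$ | at most $K'+2^q\le K$ distinct rows |
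| $\Psi_2$ | $(K',K',M')$ | largest | $(\rho,\rho)$ | at most $2K'\le K$ distinct rows |
| $\Psi_3$ | $(K',n',M')$ | largest | $(\rho,\tau)$ | use $K'$ centers for $U$ and the origin for $V$ |
| $\Psi_4$ | $(n',n',M')$ | largest | $(\tau,\tau)$ | use the origin for all rows |

In the first row take $Q=\min\{\lfloor R/2\rfloor,\log_2K'\}$. In the others take $Q=\min\{\lfloor R/2\rfloor,d_1d_2d_3/d\}$. In each row, (7) reads $\mathcal R\gtrsim\Psi_l$. Hence $\mathcal R\gtrsim\mathcal D$. ∎

## Appendix C. Proofs for Section 3.2

### Proof of Proposition 2

*Step 1: separation.* For a partition $\psi$, define
$$m(\psi)=\min_{u:[K]\to[K]}\#\{i:u(\psi_i)\ne\psi_i^*\},$$
where $u$ need not be a bijection. Given $\Theta\in S_\psi$, let $u$ send each class to the community whose $\mu_k$ is nearest to the slice of that class. A vertex with $u(\psi_i)\ne\psi^*_i$ then has $\|\Theta_i-\bar\Theta_i\|\ge\Delta/2$. Hence $\|\Theta-\bar\Theta\|^2\ge m(\psi)\Delta^2/4$.

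Put $\lambda=c_0s\Delta^2/16$. Since $s\|\Theta-\Theta^*\|^2\ge\frac s2\|\Theta-\bar\Theta\|^2-H$,
$$e^{-c_0s\|\Theta-\Theta^*\|^2}\le e^{c_0H-\lambda m(\psi)}\,e^{-c_0s\|\Theta-\bar\Theta\|^2/4}.$$
The set $S_\psi$ lies in a cubic image of $\mathbb R^{(K+M)R}$, and also in a linear image of $\mathbb R^{K^2M}$. Lemma 2 gives
$$\sum_{\Theta\in\mathcal N_\psi}e^{-c_0s\|\Theta-\Theta^*\|^2}\le e^{c_0H+CD_0-\lambda m(\psi)}.\tag{8}$$

*Step 2: summing over partitions.* Label the classes of each partition so that a minimizing $u$ is nondecreasing. There are at most $4^K$ nondecreasing maps.

Let $\mathcal W$ be the set of probability vectors on $[K]$ with coordinates in $n^{-1}\mathbb Z$. Then $|\mathcal W|\le(2en/K)^K$ and $\pi(\psi)\le\sum_{w\in\mathcal W}\prod_iw_{\psi_i}$. Summing over all labelings gives
$$\sum_\psi\pi(\psi)e^{-\lambda m(\psi)}\le\sum_{u,w}\prod_{i=1}^n\sum_{l=1}^Kw_le^{-\lambda\mathbf 1\{u(l)\ne\psi^*_i\}}\le\sum_{u,w}\prod_{k=1}^K(q_k+e^{-\lambda})^{n_k},$$
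where $u$ runs over nondecreasing maps and $q_k=\sum_{l:u(l)=k}w_l$.

The numbers $(q_k+e^{-\lambda})/(1+Ke^{-\lambda})$ form a probability vector. Over probability vectors $p$, the maximum of $\prod_kp_k^{n_k}$ is $\pi(\psi^*)$. Therefore
$$\sum_\psi\frac{\pi(\psi)}{\pi(\psi^*)}e^{-\lambda m(\psi)}\le(8en/K)^K\exp(nKe^{-\lambda}).\tag{9}$$

Since $\bar\Theta\in S_{\psi^*}$, some candidate in $\mathcal N_{\psi^*}$ has $d_{v_0}\le2D_0+2H$. Also $s\|\widetilde\Theta-\bar\Theta\|^2\le2d_{\hat v}+2H$. By (3), the constant in $\mathcal E$ can be chosen so that $cI\le\lambda/2$. Proposition 1, (8) and (9) now prove the first assertion.

*Step 3: labels.* Let $F=\{j:\|\widetilde\Theta_j-\bar\Theta_j\|\ge\Delta/2\}$, so that
$$|F|\le4\|\widetilde\Theta-\bar\Theta\|^2/\Delta^2.\tag{10}$$
Two vertices outside $F$ that share a class of $\tilde\psi$ belong to the same community.

Suppose exactly $g$ communities lie wholly in $F$. Then $g\le|F|/n_{\min}$. As there are at most $K$ classes, at most $g$ of the other communities meet more than one class outside $F$. Hence
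$$n\,\mathrm{err}(\psi^*,\tilde\psi)\le|F|+gn_{\max}\le2|F|\,n_{\max}/n_{\min}.$$
The second assertion follows from the first by Jensen's inequality. We also record that, if $g=0$, then $\tilde\psi=\psi^*$ outside $F$ after relabeling. ∎

### Proof of Theorem 2

We first choose $\delta\in(0,1/10]$ small in terms of $\xi$ and $\eta$, and then choose $L$ large. Until the last step we assume only A, B and $n_{\min}\ge2$.

*Step 1: the initial fits.* We have $\Delta_{kl}^2=\sum_{k'}n_{k'}\|\mathcal B^*_{kk'\cdot}-\mathcal B^*_{lk'\cdot}\|^2$. Deleting one vertex therefore at most halves the community sizes and $\Delta^2$, and it does not increase $H$.

The proof of Proposition 2 did not use the $K$-means optimality of $\psi^*$. So it applies to each deleted network and the restriction of $\bar\Theta$, with the same $\mathcal E$.

Assumption A gives $nKe^{-cI}\le n_{\min}(n/n_{\min})^2e^{-cI}\le n_{\min}$. With Assumption B, this yields $\mathcal E\le3n_{\min}I/L$. Let $G_0$ be the event
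$$\|\widetilde\Theta-\bar\Theta\|^2\le\delta^2n_{\min}\Delta^2,$$
and let $G_i$ be the corresponding event for the network without $i$. By Markov's inequality, each event fails with probability at most $e^{-c\delta^2n_{\min}I}$.

On any one of these events, (10) gives $|F|\le8\delta^2n_{\min}\le0.08\,n_{\min}$ for the fit concerned. After relabeling, that fit is correct outside its set $F$, and every class has at least $0.42\,n_{\min}$ correct members. On $G_i$, it follows that
$$\|\tilde\mu_l^{(i)}-\mu_l\|\le2\delta\Delta\qquad\text{for all }l,\tag{11}$$
where row $i$ of $\mu_l$ is omitted.

On $G_0\cap G_i$, class $l$ of $\tilde\psi^{(i)}$ has at least $0.34\,n_{\min}$ members with $\tilde\psi$-label $l$, and at most $0.16\,n_{\min}$ other members. Thus $\hat\psi_i=l_i$ on this event.

*Step 2: one vertex.* Let $H_i\le I/L$ and $k=\psi_i^*$. By (3), $\|\Theta_i^*-\mu_k\|\le\delta\Delta$ for large $L$.

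Condition on the network without $i$, and suppose $G_i$ holds. The edges of $i$ are independent of this conditioning. Fix $l\ne k$, and let $t$ attain $I_{kl}$. Markov's inequality, Lemma 3, (11) and Cauchy–Schwarz give
$$\begin{aligned}\log P(l_i=l)&\le\sum_{j\ne i,\,m}\phi_t\big(\theta^*_{ijm},\tilde\mu^{(i)}_k(j,m),\tilde\mu^{(i)}_l(j,m)\big)\\&\le\sum_{j\ne i,\,m}\phi_t\big(\mu_k(j,m),\mu_k(j,m),\mu_l(j,m)\big)+C\delta s\Delta_{kl}^2.\end{aligned}$$
With $j=i$ included, the last sum would equal $-I_{kl}$. Its terms are nonpositive, and all $n_k$ members of community $k$ contribute equally. Omitting $j=i$ thus raises it by at most $I_{kl}/n_k$. Consequently,
$$\log P(l_i=l)\le-(1-1/n_{\min}-C\delta)I_{kl}.$$

*Step 3: conclusion.* Choose $\delta$ so that $C\delta\le\eta/4$. Label $\hat\psi$ by the permutation that aligns $\tilde\psi$ with $\psi^*$ on $G_0$. Every vertex with $H_i\le I/L$ then satisfies
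$$P(\hat\psi_i\ne\psi_i^*)\le Ke^{-(1-1/n_{\min}-\eta/4)I}+2e^{-c\delta^2n_{\min}I}.$$
Assumption A gives $K\le e^{I/L}$ and $I\ge L$. For large $L$, the right side is therefore at most $e^{-I/L}$. Under Assumption C it is at most $e^{-(1-\eta)I}$.

Average over $i$, counting every vertex with $H_i>I/L$ as an error. There are at most $\lfloor LH/I\rfloor$ such vertices, and (3) completes the proof. ∎

### Proof of Corollary 1

Put $W=n^2M\epsilon_n$. Since $\Delta^2\ge n_{\min}KM\gamma_n^2$, we have $I\gtrsim W/(nu_n)$. By (4),
$$n_{\min}I\gtrsim W,\qquad I\gtrsim R\log(1/\epsilon_n)/u_n.$$

For $b=1$, each vector $\mathcal B^*_{kl\cdot}$ has norm at most $\rho^2$, so $\gamma_n^2\le4\rho^4/M$. As $Kn_{\min}\le n$, this gives $\epsilon_n/s\lesssim u_n/M$. In particular $\epsilon_n\to0$. Hence
$$D_0+n_{\min}\log(en/n_{\min})\le3(n+M)R=o(W),$$
and, by (3) and (4),
$$H\lesssim n^2\epsilon_n^2/s\lesssim Wu_n/M^2=o(W).$$
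So Assumptions A and B hold eventually, and $H/(nI)\lesssim u_n^2/M^2$. Apply the last assertion of Theorem 2. ∎

### Proof of Theorem 3

*Upper bound.* We may assume $h<n$. Let $L_0$ be the constant of Theorem 2. For large $L$, Assumptions A and C hold on $\Omega(\tau,I_0)$ with constant $L_0$. By (3), $H\le4\rho^2hI_0$.

If $h\le n/(8\rho^2L_0K)$, then Assumption B holds as well, and Theorem 2 gives the bound.

Otherwise use $\tilde\psi$. Here $n_{\max}/n_{\min}\le4$ and $\mathcal E/I\le4\rho^2h+2n/K$. Proposition 2 bounds the risk by $C'h/n$, with $C'=C'(\xi,\eta)$. In this case $h$ is bounded below by a positive constant, so $C'h\le\lfloor Lh\rfloor$ for large $L$.

*Setting for the lower bounds.* Let all entries of $\beta$ equal $b/\sqrt M$. Let only the first column of $\alpha$ be nonzero, with entries in $[\rho/2,\rho]$. If the community means are $x_1,\dots,x_K$, then (3) gives
$$I_{kl}\asymp N(x_k-x_l)^2/n.\tag{12}$$
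Put $\delta_0^2=C_2nI_0/N$, with $C_2=C_2(\xi)$ so large that a spacing of $\delta_0/2$ guarantees $I\ge I_0$. Note that $K\delta_0\le\sqrt{C_2/L}$, so the positions used below fit in $[\rho/2,\rho]$ for large $L$.

Both constructions start from groups of sizes $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ and move at most $n/(6K)$ vertices out of or into any group. The size constraints therefore hold. For any two resulting labelings, each community overlaps its namesake more than any other community, so their loss equals $\mathrm{Ham}/n$.

*The dispersion term.* Let $h'=\lfloor h/L\rfloor$, and assume $h'\ge1$. Place group $k$ at $x_k=\rho/2+(k-1)\delta_0$. For $p\le K/2$, move $h_p\le n/(6K)$ vertices from $x_{2p-1}$ to a point $y_p\in(x_{2p-1},x_{2p})$, with $\sum_ph_p=h'$. This is possible for $L\ge36$, because $\lfloor K/2\rfloor\lfloor n/(6K)\rfloor\ge n/36$.

Call the points $x_k$ *heavy*, and the occupied points $y_p$ *light*. The heavy multiplicities satisfy $w_k>w:=n/(2K)\ge3h_p$. Merging $y_p$ with $x_k$ has sum-of-squares cost
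$$\frac{h_pw_k}{h_p+w_k}(y_p-x_k)^2.$$
Let $y_p^0$ be the position at which the two neighbors give equal costs. Consider two configurations, one with all $y_p=y_p^0-\epsilon$ and one with all $y_p=y_p^0+\epsilon$, for small $\epsilon>0$. In each, the cheaper merge has cost $\kappa_p\le h_p\delta_0^2/4\le w\delta_0^2/12$.

We claim that the unique optimal $K$-means partition joins each light point to its cheaper neighbor.

There are more than $K$ occupied points, so an optimum has $K$ nonempty clusters with distinct centers. Otherwise a spare center could lower the cost. Every vertex is assigned to a nearest center. No occupied point is split between clusters, since transferring one of its vertices and recentering would strictly lower the cost. The clusters are therefore runs of consecutive occupied points.

A run with $a\ge2$ heavy points costs more than $(a-1)w\delta_0^2/4$, because at most one of them is closer than $\delta_0/2$ to its center. Such a run contains at most $a\le2(a-1)$ light points. Let $g$ be the sum of $a-1$ over these runs. Exactly $g$ runs have no heavy point, and each is a single light point. Apart from these at most $3g$ light points, every light point forms a run with one neighbor and costs at least $\kappa_p$. If $g\ge1$, the total cost thus exceeds
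$$\sum_p\kappa_p-\frac{3gw\delta_0^2}{12}+\frac{gw\delta_0^2}{4}=\sum_p\kappa_p.$$
So $g=0$, and the claim follows.

Each community mean is within $\delta_0/4$ of its heavy point, so $I\ge I_0$. Also $J\le h'\delta_0^2/n\le\tau^2$ when $L\ge C_2$. Both configurations therefore belong to $\Omega(\tau,I_0)$.

Their true partitions are at distance $h'/n$, while their laws have the same limit as $\epsilon\to0$. By the triangle inequality, the minimax risk is at least $h'/(2n)$.

*The exponential term.* For $0<\delta\le\delta_0$, put $x_1=\rho/2$ and $x_k=\rho/2+\delta+(k-2)C_3\delta$ for $k\ge2$. Place every vertex at its center, so that $J=0$. By (12), a large $C_3=C_3(\xi)$ ensures that $I=I_{12}$.

Fix a small $\zeta=\zeta(\xi,\eta)\le1/6$. Let $h_0=\lfloor\zeta n/K\rfloor\ge\zeta n/(2K)$ vertices of the first group take arbitrary labels $\omega\in\{1,2\}^{h_0}$. By continuity, choose $\delta$ so that $\min_\omega I(\omega)=I_0$. The whole family lies in $\Omega(\tau,I_0)$.

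For every $t$, each vertex $j$ contributes between $0$ and $Csb^2\delta^2\le CI_0/n$ to $-\log\sum g_{\mu_1}^{1-t}g_{\mu_2}^t$. Hence $I(\omega)\le(1+C\zeta)I_0$ for all $\omega$.

Let $f,f'$ be the laws for two labelings that differ only at vertex $i$. They differ only on the edges of $i$. Their Chernoff information $I'$ is given by the same expression as $I(\omega)$, except for the self-loops, which contribute $O(I_0/n)$. Thus $I'\le(1+C\zeta)I_0$.

We now use the tilting argument of [17]. Let $t\in(0,1)$ attain $I'$, and put $f_t=e^{I'}f^{1-t}f'^{\,t}$ and $\ell=\log(f'/f)$. By the optimality of $t$, $\ell$ has mean zero under $f_t$. Under this law the edges are independent, with success probabilities at most $s$. The coefficient of each edge in $\ell$ is at most $C|\theta-\theta'|$ in absolute value. So $\mathrm{Var}_t(\ell)\le CI_0$, and Jensen's inequality gives
$$\sum\min(f,f')\ge e^{-I'}E_te^{-|\ell|}\ge e^{-I'-C\sqrt{I_0}}.$$

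By Assouad's lemma, the minimax risk is at least
$$\frac{h_0}{4n}\,e^{-(1+C\zeta)I_0-C\sqrt{I_0}}\ \ge\ e^{-(1+\eta)I_0}.$$
The last inequality holds for small $\zeta$ and large $L$, because $I_0\ge L\log K$. Averaging the two lower bounds proves the theorem. ∎
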